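# Online learning with side observations of unknown quality

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy side-observation model of Kocák, Neu and Valko (2016), each action reveals attenuated, noisy copies of the losses of the other actions. Their algorithm must be shown the attenuation weights. We study the problem in which the weights are never shown, so that a small reading may indicate either a good action or a failing sensor. Let $\alpha(1-\beta)$ be the independence number of the directed graph of arcs whose time-averaged weight is at least $1-\beta$. We give a polynomial-time algorithm that knows nothing about this graph and, against any oblivious environment, has regret

$$\widetilde O\Big(\min_\beta\big\{\sqrt{\alpha(1-\beta)\,T}+\beta T\big\}\Big)$$

after $T$ rounds. The number of actions $N$ enters only through logarithms. This rate is minimax optimal, up to logarithmic factors, for every profile $\alpha(\cdot)$. Given upper bounds on the weights, the algorithm attains the effective-independence-number guarantee of the arcs on which those bounds are accurate, without knowing which arcs these are. Obliviousness is necessary: an adaptive environment can force regret $\widetilde\Omega(\min\{\sqrt{NT},T^{2/3}\})$ on a fixed hidden graph whose oblivious rate is $\widetilde O(\sqrt T)$.

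## 1 Introduction

An online learner repeatedly chooses among $N$ actions and tries to do almost as well as the best one. If it sees only its own loss, the optimal regret is of order $\sqrt{NT}$. Side observations can replace $N$ by the independence number of an observation graph (Mannor and Shamir, 2011; Alon et al., 2013). Kocák, Neu and Valko (2016) extended this to imperfect observations. In their model, an arc of weight $s$ delivers $s$ times the loss plus noise, and their algorithm Exp3-WIX has regret $\widetilde O(\sqrt{\alpha^*T})$, where $\alpha^*$ is the effective independence number. It removes the attenuation using the exact weights, which are disclosed after every round.

Their motivating example shows how strong this assumption is. A solar panel carries sensors that report on orientations other than the current one. Sensors collect dust, drift and break, and they do not announce it. The controller may know how a sensor performs when new, but it does not know how that sensor performs today.

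One could try to calibrate the sensors. However, the only trustworthy reference for the loss of an action comes from playing it, and checking all $N$ actions to the required precision is as hard as the bandit problem itself. One could instead believe the sensors, but a single broken one can then cause linear regret. The question is whether a learner can benefit from the good sensors *without identifying them*.

We show that it can, and we establish the limits of this possibility.

- One algorithm achieves the best trade-off between the connectivity and the bias of the hidden arcs, with high probability and on every time interval (Theorem 1).
- No algorithm improves on this trade-off by more than logarithmic factors (Theorem 2).
- Against adaptive environments the guarantee is unattainable, by a polynomial factor (Theorem 3). Exp3-WIX does tolerate adaptive environments, so this gap comes from hiding the weights.

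The algorithm plays only a small, changing random sample of actions. It uses their side observations to certify that no other action is doing much better. Attenuation makes losses look smaller, so a faulty sensor can prevent a certificate from being issued but cannot produce a false one. The main work is to show that enough certificates are issued.

Earlier work on side observations generally assumes that the learner can interpret what it receives. Wu et al. (2015) and Atsidakou et al. (2022) consider unbiased Gaussian observations with known variances. Kocák and Carpentier (2023) determine the regret for known binary graphs. The closest works are those of Cohen, Hazan and Koren (2016), who study changing hidden graphs, and Esposito et al. (2022), who study unknown stochastic graphs. In both, every observation that arrives is correct and missing observations are visibly missing. Cohen et al. prove that hidden graphs can be useless against adversarial losses. Theorem 1 applies to their model, by recording a missing observation as zero, and gives a positive counterpart in terms of how often each arc is absent. Cheung and Lyu (2024) study biased offline data in stochastic bandits, using a known bound on the bias. To our knowledge, no improvement on the bandit rate was known for adversarial losses with arbitrary hidden attenuation.

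Several of our tools come from elsewhere. Small pools of experts on dyadic time scales appear in the memory-bounded algorithms of Peng and Zhang (2023) and Peng and Rubinstein (2023). Dyadic intervals and one bookkeeping object per starting time are standard for interval regret (Hazan and Seshadhri, 2009; Daniely et al., 2015). Our sampling and doubling step follows Clarkson (1995), and its analysis uses $\varepsilon$-nets (Haussler and Welzl, 1987).

## 2 Background

Let $N,T\ge2$. An *oblivious* environment fixes in advance losses $\ell_{t,i}\in[0,1]$ and weighted directed graphs $G_t$ with weights $s_{t,(j,i)}\in[0,1]$, where $s_{t,(i,i)}=1$. In round $t$ the learner picks an arm $I_t\in[N]$, suffers $\ell_{t,I_t}$, and observes

$$c_{t,i}=s_{t,(I_t,i)}\,\ell_{t,i}+\big(1-s_{t,(I_t,i)}\big)\,\xi_{t,i}\qquad\text{for all } i\in[N].$$

The noise $\xi_{t,i}$ has mean zero, satisfies $|\xi_{t,i}|\le R$, and is independent of the past and of the learner's current random choices. The learner knows $T$ and $\rho=\max\{1,R\}$, and $|c_{t,i}|\le\rho$. **No weight $s_{t,(j,i)}$ with $j\ne i$ is ever revealed.**

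To allow for prior knowledge, we give each arc a fixed *rating* $u_{j,i}\in[0,1]$ such that $s_{t,(j,i)}\le u_{j,i}$ for all $t$. The learner sees the ratings of the arcs leaving each arm it plays. The choice $u\equiv1$ is always valid and conveys no information. We call this the *unrated* problem.

For an interval of rounds $J$, write

$$L_i(J)=\sum_{t\in J}\ell_{t,i},\qquad D_i(J)=\sum_{t\in J}(\ell_{t,i}-\ell_{t,I_t}).$$

We call $D_i(J)$ the *deficit* of arm $i$. The regret is $R_T=\max_i\mathbb E[-D_i([1,T])]$.

For a weighted graph $G$, let $G(\varepsilon)$ consist of the arcs of weight at least $\varepsilon$. The independence number $\alpha$ ignores directions and loops. The effective independence number of Kocák et al. (2016) is

$$\alpha^*(G)=\min_{\varepsilon\in(0,1]}\frac{\alpha(G(\varepsilon))}{\varepsilon^2}.$$

## 3 Algorithms and main result

Our guarantee depends on the arcs that nearly achieve their ratings.

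**Definition 1.** The *shortfall* of an arc with $u_{j,i}>0$ is

$$d_{j,i}=\frac1T\sum_{t=1}^T\Big(1-\frac{s_{t,(j,i)}}{u_{j,i}}\Big).$$

The *$\beta$-faithful graph* $U_\beta$ has weight $u_{j,i}$ on the arcs with shortfall at most $\beta$, and weight zero elsewhere. Define

$$\Phi=\min_{\beta\in[0,1]}\Big\{\sqrt{\alpha^*(U_\beta)\,T}+\beta T\Big\}.$$

The learner is told neither the faithful graphs nor $\Phi$.

### 3.1 A naïve approach

After division by the rating, an observation of arm $i$ has mean at most $\ell_{t,i}$. It is therefore safe to compute one lower confidence bound on the loss of $i$ from each source arm and keep the largest. This works only if there are few sources, since otherwise none is sampled often enough.

A single random sample of sources is not sufficient, for two reasons. It leaves some arms without a faithful source, and the best arm may be among them. In addition, a source can become too expensive to play at any time. We therefore draw samples on all time scales, favoring arms on which earlier samples failed.

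### 3.2 An adaptive algorithm: Exp3-Audit

Fix $\delta\in(0,1)$ and put

$$\Lambda=\lceil10\log_2(NT/\delta)\rceil,\qquad Z=\Lambda^3,\qquad \kappa=\frac1{80Z}.$$

**Trials.** The algorithm runs trials indexed by pairs $(m,A)$ of powers of two with $1\le A\le m$, in lexicographic order. Each trial starts from a fresh state and uses

$$K=200A\Lambda^6,\quad M=K\Lambda,\quad \theta=1200\rho\sqrt{\Lambda^{11}mT},\quad \gamma=\frac{\theta}{44MT},\quad H=8Z\theta .$$

A trial with $\theta>T$ plays arbitrarily until the end of the game. All other trials satisfy

$$\gamma M\le\frac1{44},\qquad M\le T,\qquad \gamma\theta\ge\frac{2\rho^2\Lambda m}{\kappa A}\ge4\Lambda. \tag{1}$$

**Blocks.** Let $2^{v(a)}$ be the largest power of two dividing $a$. Round $a$ opens the block $B_a=[a,\,a+2^{v(a)}-1]$. We use four elementary facts:

- There are at most $\Lambda-1$ block lengths.
- Distinct blocks of equal length are disjoint.
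- If $a<a'\in B_a$, then $B_{a'}\subsetneq B_a$.
- The block opened immediately after the end of $B_a$ is longer than $B_a$.

**Playing.** There are $M$ *slots*, divided into groups $0,\dots,\Lambda-1$ of size $K$. Each slot holds an arm, initially arm 1. When $B_a$ opens, it places $K$ arms, called its *probes*, in group $v(a)$. They remain there throughout $B_a$.

Slots are selected by Exp3.P (Auer et al., 2002) with fixed share (Herbster and Warmuth, 1998). Starting from uniform $q$, draw a slot $k_t$ with probabilities

$$p_{t,k}=(1-2\gamma M)q_{t,k}+2\gamma,$$

play its arm, and update

$$\tilde g_{t,k}=\frac{(1-\ell_{t,I_t})\mathbb 1\{k_t=k\}+2\gamma}{p_{t,k}},\qquad
q_{t+1,k}=\Big(1-\frac1T\Big)\frac{q_{t,k}e^{\gamma\tilde g_{t,k}}}{\sum_{k'}q_{t,k'}e^{\gamma\tilde g_{t,k'}}}+\frac1{TM}. \tag{2}$$

**Certificates.** Let $V_k(J)=\sum_{t\in J}1/p_{t,k}$. For a prefix $J$ of a block, and a slot $k$ of that block whose probe $j$ has $u_{j,i}>0$, set

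$$\widehat L_{k,i}(J)=\sum_{t\in J}\frac{c_{t,i}\mathbb 1\{k_t=k\}}{u_{j,i}\,p_{t,k}}-\kappa\gamma V_k(J)-\frac{\rho^2\Lambda}{\kappa\gamma u_{j,i}^2}. \tag{3}$$

The *certified deficit* of arm $i$ is

$$\underline D_i(J)=\max\Big\{0,\ \max_k\widehat L_{k,i}(J)\Big\}-\sum_{t\in J}\ell_{t,I_t}.$$

A slot that has not been selected during $J$ has $\widehat L_{k,i}(J)<0$, so its ratings are not needed.

**Tokens.** A token for arm $i$ tracks the regret against $i$ since the token was created. It has a *mass*, is either free or watched by one block, and may carry one block as a *mark*. Round $t$ proceeds as follows.

> 1. If a free token has already joined $Z$ blocks, stop this trial and start the next one in the same round.
> 2. Create a free, unmarked token of mass 1 for each arm. All free tokens *join* $B_t$, which now watches them. Let $w(B_t)$ be their total mass, and let $\mu_{B_t}(i)$ be the fraction belonging to arm $i$. Draw the $K$ probes of $B_t$ independently from $\mu_{B_t}$.
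> 3. Play and update as in (2).
> 4. If a token for arm $i$ is watched by $B_a$ and $\underline D_i([a,t])<-7\theta$, raise an *alarm*: free the token and mark it with $B_a$, replacing any earlier mark.
> 5. For each block $B$ ending at $t$, free the tokens it still watches. Delete every token that ever joined $B$ and whose arm satisfies $\underline D_i(B)\ge H$.
> 6. For each remaining token whose mark ends at $t$, double its mass and erase its mark.

A trial has at most $NT$ tokens and $T$ slots, so the running time is polynomial in $N$ and $T$.

**Theorem 1.** *There is a universal constant $C$ such that, against every oblivious environment, with probability at least $1-\delta$, Exp3-Audit satisfies*

$$\sum_{t\in J}(\ell_{t,I_t}-\ell_{t,i})\le C\rho\,\Lambda^{19/2}\,\Phi$$

*simultaneously for all arms $i$ and all intervals $J\subseteq[1,T]$. In particular, $\delta=1/T$ gives $R_T=\widetilde O((1+R)\Phi)$.*

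The proof is in Section 5.

## 4 The faithful graphs

Loops are always faithful, so $\Phi\le\sqrt{NT}$. Thus the algorithm keeps the bandit rate, up to logarithms, however badly the sensors behave.

If the graph is fixed and the ratings are exact, then $\Phi=\sqrt{\alpha^*T}$, the rate of Exp3-WIX. If some sensors silently degrade, the same guarantee holds with $\alpha^*$ computed on the remaining arcs.

In the unrated problem, let $\bar G$ be the time average of the graphs $G_t$. Then $U_\beta$ is the binary graph $\bar G(1-\beta)$, and

$$\Phi=\min_\beta\Big\{\sqrt{\alpha(\bar G(1-\beta))\,T}+\beta T\Big\}.$$

Two families considered by Kocák et al. (2016) illustrate this formula.

- For a grid in the unit square with weights $1/(1+\mathrm{dist}^2)$, points within distance $\sqrt\beta$ are adjacent in $G(1-\beta)$. Hence $\alpha(G(1-\beta))=O(1/\beta)$.
- For independent uniform weights on $[0,1]$ and any fixed $\beta$, a union bound gives $\alpha(G(1-\beta))=O(\beta^{-1}\log N)$ with high probability.

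In both cases, $\beta=T^{-1/3}$ gives regret $\widetilde O(T^{2/3})$. The learner needs no knowledge of the weights or the geometry, and the losses need not be smooth.

The unrated formula is optimal for every profile of independence numbers.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $f:[0,1]\to[N]$ be nonincreasing. For every learner in the unrated problem, there are a fixed graph $G$ with $\alpha(G(1-\beta))\le f(\beta)$ for all $\beta$, and an oblivious loss sequence, such that*

$$R_T\ge c\,\min\Big\{T,\ \inf_\beta\big(\sqrt{f(\beta)T}+\beta T\big)\Big\}.$$

*This holds even with zero noise.*

For $f\equiv N$ and $T\ge N$, the hard graphs have all weights within $\sqrt{N/T}$ of one and satisfy $\alpha^*\le4$. Their regret is $\widetilde O(\sqrt T)$ when the weights are revealed and $\Omega(\sqrt{NT})$ when they are hidden.

Theorem 1 cannot be extended to losses that depend on the learner's past actions.

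**Theorem 3.** *There are universal $c,C>0$ with the following property. Let $T\ge N\ge200$. For every learner in the unrated problem, there are a fixed graph $G$ with $\alpha(G(1))\le C\log^{3/2}N$, and an adaptive environment with zero noise, such that*

$$R_T\ge c\,\frac{\min\{\sqrt{NT},\,T^{2/3}\}}{\log^{5/2}T}.$$

For $T\ge N^3$, the minimax regret on this class of graphs is therefore $\widetilde\Theta(\sqrt T)$ against oblivious environments and $\widetilde\Theta(\sqrt{NT})$ against adaptive ones. Theorems 2 and 3 are proved in Appendices B and C.

Finally, ratings must be *upper* bounds. Take zero noise and $s=u=1/2$ off the diagonal. Give arm 1 loss $3/4$ and all other arms loss 1. A learner with regret at most $(N-1)/8$ leaves some arm $i\ne1$ unplayed with probability at least $1/2$. Now change the loss of $i$ to $1/2$ and its incoming weights to 1. The feedback is unchanged until $i$ is played, so the regret becomes at least $T/8$.

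## 5 Analysis

We show that every trial has small regret while it lasts, and that a trial with large enough parameters never stops. The first lemma collects the required estimates. Its proof is in Appendix A.

**Lemma 1.** *With probability at least $1-\delta/2$, the following hold for every trial with $\theta\le T$, every block $B$ opened in it, and every interval $J\subseteq B$ contained in the trial.*

*(a) If slot $k$ holds a probe $j$ of $B$, then $\gamma V_k(J)\le\theta+D_j(J)$. In particular, $D_j(J)\ge-\theta$.*

*(b) If $J$ is a prefix of $B$, then $\underline D_i(J)\le D_i(J)$ for all $i$.*

*(c) If $J$ is a prefix of $B$, and a probe $j$ of $B$ satisfies $u_{j,i}^2\ge A/m$ and $d_{j,i}T\le\theta$, then*

$$\underline D_i(J)\ge D_i(J)-2\kappa D_j(J)-3\theta .$$

Call this event $\mathcal E$.

**Lemma 2.** *On $\mathcal E$, we have $D_i(J)\ge-H$ for every arm $i$ and every interval $J$ contained in a single trial.*

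*Proof.* This is trivial if $\theta>T$. Otherwise we use induction on the length of $J=[t_0,t_1]$. Consider the token for $i$ created in round $t_0$.

If this token has not been deleted before round $t\in J$, then $[t_0,t]$ splits into at most $Z$ pieces. Each piece $[a,b]$ is a prefix of a block that watched the token and raised no alarm for it before round $b$. By Lemma 1(b), $D_i([a,b])\ge-7\theta-1\ge-8\theta$. Therefore

$$D_i([t_0,t])\ge-8Z\theta=-H. \tag{4}$$

This proves the claim unless the token is deleted by a block $[a,b]$ with $t_0\le a\le b<t_1$. In that case $D_i([t_0,a-1])\ge-H$ by (4), with an empty sum equal to zero. The deletion rule and Lemma 1(b) give $D_i([a,b])\ge H$. Thus $D_i(J)\ge D_i([b+1,t_1])$, and the induction hypothesis applies. ∎

Now fix $\beta\in[0,1]$ and $\varepsilon\in(0,1]$, and let $F=U_\beta(\varepsilon)$. This graph contains all loops. Call a trial *adequate* if

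$$\alpha(F)\le A,\qquad A\le\varepsilon^2m,\qquad \beta T\le\theta.$$

In such a trial, every arc $j\to i$ of $F$ meets the two numerical conditions of Lemma 1(c).

Say that arm $i$ *escapes* a block $B$ if $\underline D_i(J)<-7\theta$ for some prefix $J$ of $B$, and also $\underline D_i(B)<H$. A token marked with $B$ can be doubled only if its arm escapes $B$.

**Lemma 3.** *Fix an adequate trial with $\theta\le T$. There is an event $\mathcal E'$ of probability at least $1-\delta/2$ such that, on $\mathcal E\cap\mathcal E'$, every block $B$ opened and completed in this trial satisfies*

$$\mu_B\{i: i\text{ escapes }B\}\le\frac1{4\Lambda^2}.$$

*Proof.* Write $B=[a,b]$ and $\mu=\mu_B$. Deficits depend on the learner's actions and hence on the probes, so we cannot apply concentration to them directly. We instead use two small families of sets that are fixed before the probes are drawn.

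*Step 1: the probes meet every heavy set in two families.* The first family consists of the sets

$$\{j: j\to i\text{ in }F,\ \ x\le L_j(B)<y\},\qquad i\in[N],\quad x,y\in\mathbb R.$$

It has at most $N^3$ nonempty members. The second consists of the sets

$$S(j,h)=\Big\{i:\ L_i([a,t])-L_j([a,t])+\theta h(t)<-2\theta\ \text{ for some }t\in B\Big\},$$

where $j\in[N]$ and $h:B\to\{0,\dots,40Z\}$ is nondecreasing. It has at most $N(T+1)^{40Z}\le e^{41Z\Lambda}$ members.

Both families are deterministic because the environment is oblivious. Given the past, the probes miss a fixed set $S$ with probability at most $e^{-K\mu(S)}$. Hence, except with probability $2e^{-\Lambda}$, they meet

- every set in the first family with $\mu(S)\ge2\Lambda/K$, and
- every set in the second family with $\mu(S)\ge42Z\Lambda/K$.

Let $\mathcal E'$ be the event that this holds for all blocks $B\subseteq[1,T]$ opened in the trial. Its complement has probability at most $2Te^{-\Lambda}\le\delta/2$.

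*Step 2: most arms have a faithful probe of comparable deficit.* Partition the arms into classes

$$C_0=\{i:D_i(B)<4H\},\qquad C_r=\{i:2^{r+1}H\le D_i(B)<2^{r+2}H\}\quad(r\ge1).$$

At most $\Lambda$ classes are nonempty. Call $i$ *covered* if some probe $j$ in its own class has $j\to i$ in $F$.

The difference $D_j(B)-L_j(B)$ does not depend on $j$. So the in-neighbors of $i$ within its class form a member of the first family, whatever the learner has done. If $i$ is uncovered, this set has measure less than $2\Lambda/K$.

The theorem of Motzkin and Straus (1965) states that, in an undirected graph with independence number at most $A$, every nonnegative vector $x$ satisfies

$$\sum_{(i,j):\ i=j\text{ or }i\sim j}x_ix_j\ge\frac1A\Big(\sum_ix_i\Big)^2 .$$

Apply it to $\mu$ restricted to the set $X$ of uncovered arms in one class:

$$\frac{\mu(X)^2}{A}\le2\sum_{i\in X}\mu(i)\,\mu\{j\in X:j\to i\}\le\frac{4\Lambda}{K}\,\mu(X).$$

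Summing the resulting bound on $\mu(X)$ over classes, the uncovered arms have total measure at most $4A\Lambda^2/K$.

*Step 3: covered arms outside $C_0$ do not escape.* Suppose $j$ covers $i\in C_r$ with $r\ge1$. Then $D_j(B)\le2D_i(B)$, and Lemma 1(c) gives

$$\underline D_i(B)\ge(1-4\kappa)D_i(B)-3\theta\ge2H-3\theta\ge H .$$

*Step 4: few covered arms in $C_0$ escape.* For $j\in C_0$ and $t\in B$, Lemma 2 gives

$$D_j([a,t])=D_j(B)-D_j([t+1,b])<5H. \tag{5}$$

Since $10\kappa H=\theta$, Lemma 1(c) shows that a covered arm $i\in C_0$ has $\underline D_i([a,t])\ge D_i([a,t])-4\theta$ for all $t\in B$. If it escapes, then

$$D_i([a,t])<-3\theta\quad\text{for some }t\in B. \tag{6}$$

If $C_0$ contains no probe, it contains no covered arm. Otherwise fix a probe $j\in C_0$ and define

$$h(t)=\Big\lfloor\frac1\theta\max\Big\{0,\ \max_{a\le t'\le t}D_j([a,t'])\Big\}\Big\rfloor .$$

This function is nondecreasing, and it is at most $5H/\theta=40Z$ by (5). By Lemma 1(a), the deficit of $j$ cannot fall by more than $\theta$ over any subinterval of $B$. Hence $|D_j([a,t])-\theta h(t)|\le\theta$. Consequently, for every arm $i$ and every $t\in B$,

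$$\Big|\,L_i([a,t])-L_j([a,t])+\theta h(t)-D_i([a,t])\,\Big|\le\theta .$$

So $S(j,h)$ contains every arm satisfying (6). It contains no probe, because all probes have deficit at least $-\theta$ on every prefix. Step 1 now gives $\mu(S(j,h))<42Z\Lambda/K$.

Altogether, the escaping arms have measure at most

$$\frac{4A\Lambda^2+42\Lambda^4}{200A\Lambda^6}\le\frac1{4\Lambda^2}.\qquad∎$$

**Lemma 4.** *On $\mathcal E\cap\mathcal E'$, the trial of Lemma 3 is never stopped by step 1 of the algorithm.*

*Proof.* We first show that a token joins at most $\Lambda^2$ blocks at any given mass.

Suppose a block $B$ raises an alarm for the token. Every block that the token subsequently joins before $B$ ends lies strictly inside $B$, and so does any replacement mark. The token is therefore doubled or deleted no later than the end of $B$. It follows that the blocks raising alarms at a given mass are strictly nested, so there are at most $\Lambda-1$ of them. After a block that raises no alarm, the next block joined is longer. Cutting the sequence of blocks after each alarm thus leaves at most $\Lambda$ runs, each with strictly increasing lengths. This proves the bound $\Lambda^2$.

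Next, a token's mass does not change while it is watched. Indeed, when its mark ends, any block watching it also ends, and step 5 precedes step 6. A token doubled at the end of its mark $B$ therefore still has the mass with which it joined $B$.

Let $W$ be the sum, over all tokens, of all the distinct masses that each token holds during the trial. The first claim gives $\sum_Bw(B)\le\Lambda^2W$. The second claim and Lemma 3 give

$$W\le NT+2\sum_B\frac{w(B)}{4\Lambda^2}\le NT+\frac W2 .$$

Thus $W\le2NT$. Each token holds at most $1+\log_2(2NT)\le\Lambda-1$ distinct masses, and so joins at most $(\Lambda-1)\Lambda^2<Z$ blocks. ∎

**Proof of Theorem 1.** Choose $\beta$ attaining $\Phi$ and $\varepsilon$ attaining $\alpha^*(U_\beta)$. Let $A$ be the least power of two that is at least $\alpha(U_\beta(\varepsilon))$. Let $m$ be the least power of two that is at least $\max\{A/\varepsilon^2,\beta^2T\}$. The trial $(m,A)$ is adequate. Moreover,

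$$m\le4\alpha^*(U_\beta)+2\beta^2T,\qquad\text{so}\qquad\sqrt{mT}\le2\Phi .$$

With probability at least $1-\delta$, the event $\mathcal E$ holds and the algorithm never moves beyond this trial. This follows from Lemma 4 when $\theta\le T$, and from the definition of the algorithm when $\theta>T$.

For each power of two $m'\le m$, there are at most $\Lambda$ trials with first index $m'$. Split $J$ among the trials and apply Lemma 2:

$$-D_i(J)\le\sum_{m'\le m}\Lambda\cdot8\Lambda^3\cdot1200\rho\sqrt{\Lambda^{11}m'T}\le C\rho\Lambda^{19/2}\Phi .\qquad∎$$

## 6 Conclusions and open problems

Against oblivious environments, a learner can exploit the reliable part of an observation graph without being told, or finding out, which part is reliable. In the unrated problem, the resulting trade-off between connectivity and bias is minimax optimal up to logarithmic factors. Against adaptive environments, the same side observations can lose essentially all their value.

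Three questions remain open. Our constants and logarithmic factors are large, and a practical algorithm would need much smaller ones. Theorem 2 gives optimality for each profile of independence numbers, but not for each individual graph or rating matrix. Finally, we do not know whether the $T^{2/3}$ term in Theorem 3 is attainable when $T<N^3$.

## A Proof of Lemma 1

Let $X_t$ be adapted, with conditional means $x_t$ and conditional second moments bounded by predictable $v_t$. Let $\lambda>0$ be determined before the first term, with $|\lambda X_t|\le1$. Then each of the two inequalities

$$\pm\sum_t(X_t-x_t)\le\lambda\sum_tv_t+\frac\Lambda\lambda \tag{7}$$

fails with probability at most $e^{-\Lambda}$. Indeed, $e^z\le1+z+z^2$ for $|z|\le1$, so $\exp\big(\sum_t(\pm\lambda(X_t-x_t)-\lambda^2v_t)\big)$ is a supermartingale, and Markov's inequality applies.

We apply (7) to every trial with $\theta\le T$, every slot $k$, and every relevant interval. Terms are set to zero when the trial is not running. Writing $j$ for the probe in slot $k$, we use two choices:

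| $X_t$ | $x_t$ | $v_t$ | $\lambda$ |
|---|---|---|---|
| $(1-\ell_{t,j})\mathbb 1\{k_t=k\}/p_{t,k}$ | $1-\ell_{t,j}$ | $1/p_{t,k}$ | $\gamma$ |
| $c_{t,i}\mathbb 1\{k_t=k\}/(u_{j,i}p_{t,k})$ | $s_{t,(j,i)}\ell_{t,i}/u_{j,i}$ | $\rho^2/(u_{j,i}^2p_{t,k})$ | $\kappa\gamma u_{j,i}^2/\rho^2$ |

In both cases $|\lambda X_t|\le1$, because $p_{t,k}\ge2\gamma$. There are at most $T^2$ such trials, $T$ slots per trial, and $T^2$ intervals. The total failure probability is at most $(2N+2)T^5e^{-\Lambda}\le\delta/2$.

**(a)** Put $g_t=1-\ell_{t,I_t}$. We have $0\le\gamma\tilde g_{t,k}\le1$ and $q_{t,k}\ge1/(TM)$. Also, $\ln(TM)-T\ln(1-1/T)\le\Lambda/2$. Drop the last term of the update (2), take logarithms, and sum over $J$. For every slot $k$, this gives

$$\sum_{t\in J}\tilde g_{t,k}\le\frac{\Lambda}{2\gamma}+\sum_{t\in J}\langle q_t,\tilde g_t\rangle+\gamma\sum_{t\in J}\langle q_t,\tilde g_t^2\rangle .$$

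Since $q_{t,k}\le p_{t,k}/(1-2\gamma M)$,

$$\langle q_t,\tilde g_t\rangle\le\frac{g_t+2\gamma M}{1-2\gamma M}\le g_t+8\gamma M,\qquad \langle q_t,\tilde g_t^2\rangle\le3\sum_k\tilde g_{t,k}.$$

Let $\widetilde G=\max_k\sum_{t\in J}\tilde g_{t,k}$. Then

$$(1-3\gamma M)\widetilde G\le\frac{\Lambda}{2\gamma}+\sum_{t\in J}g_t+8\gamma MT.$$

Using $(1-3\gamma M)^{-1}\le1+6\gamma M\le2$, we obtain

$$\widetilde G\le\sum_{t\in J}g_t+22\gamma MT+\frac\Lambda\gamma .$$

The first row of the table gives

$$\widetilde G\ge\sum_{t\in J}(1-\ell_{t,j})+\gamma V_k(J)-\frac\Lambda\gamma.$$

Combining the last two inequalities with the definition of $\gamma$ and with (1),

$$\gamma V_k(J)\le D_j(J)+22\gamma MT+\frac{2\Lambda}\gamma\le D_j(J)+\theta .$$

**(b)** The amount subtracted in (3) is exactly the right side of (7) for the second row. Hence

$$\widehat L_{k,i}(J)\le\sum_{t\in J}\frac{s_{t,(j,i)}}{u_{j,i}}\,\ell_{t,i}\le L_i(J).$$

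Since also $0\le L_i(J)$, the claim follows.

**(c)** For the second row, $\sum_{t\in J}x_t\ge L_i(J)-d_{j,i}T\ge L_i(J)-\theta$. By (1) and $u_{j,i}^2\ge A/m$, the last term subtracted in (3) is at most $\theta/2$. The lower deviation bound in (7) and part (a) give

$$\widehat L_{k,i}(J)\ge L_i(J)-\theta-2\kappa\big(\theta+D_j(J)\big)-\theta\ge L_i(J)-2\kappa D_j(J)-3\theta .\qquad∎$$

## B Proof of Theorem 2

We use attenuation to conceal the best arm from every other arm. Cohen et al. (2016) achieved a similar effect by deleting arcs in a loss-dependent way. Here the graph does not change over time. Symbols introduced in this appendix and the next are local to them.

Let $r$ be the minimum in the statement, and set $\beta_0=r/(2T)\le1/2$ and $m=f(\beta_0)$. Since $r\le\sqrt{mT}+\beta_0T$, we have $\beta_0\le\sqrt{m/T}$.

If $m<8$, then $r=O(\sqrt T)$. The graph with all weights one and the $\Omega(\sqrt T)$ lower bound for two experts (Cesa-Bianchi and Lugosi, 2006) give the result.

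Suppose $m\ge8$. Split the arms into $m$ nonempty groups, and put $\Delta=c_0\beta_0$ for a small universal $c_0\in(0,1]$. Let $Y_{t,g}$ be independent with density $\varphi(y)=2\sin^2(\pi y)$ on $[0,1]$. Define two kinds of environment.

- Under $P_0$, all arms in group $g$ have loss $Y_{t,g}$. Weights are 1 within groups and $1-\Delta$ between groups.
- Under $P_g$, the losses in group $g$ are instead $(1-\Delta)Y_{t,g}$, and all arcs into that group have weight 1. Everything else is unchanged.

These graphs satisfy $\alpha(G(1-\beta))\le m\le f(\beta)$ for $\beta<\Delta$, and $\alpha(G(1-\beta))=1$ otherwise. The feedback laws under $P_0$ and $P_g$ differ only when an arm in group $g$ is played, and then only in the value observed for that group.

Choose a group $g$ that is played at most $T/m$ times in expectation under $P_0$. Let $n=\lfloor4T/m\rfloor\le T/2$, and let $E$ be the event that it is played at most $n$ times. Markov's inequality gives $P_0(E)\ge3/4$.

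The event $E$ is determined by the first $n$ values that group $g$ would return when played, together with independent variables having the same law in both environments. Let $\varphi_\Delta$ be the density of $(1-\Delta)Y_{t,g}$. Since $\sqrt\varphi$ is Lipschitz on $\mathbb R$ and compactly supported, $\|\sqrt\varphi-\sqrt{\varphi_\Delta}\|_2\le C_1\Delta$ for a universal $C_1$. The Hellinger bound for product measures yields

$$|P_0(E)-P_g(E)|\le C_1\Delta\sqrt n\le2C_1c_0\le\tfrac14$$

when $c_0$ is small enough. Thus $P_g(E)\ge1/2$.

Under $P_g$, each play outside group $g$ costs $\Delta/2$ in expectation. The regret is therefore at least $\Delta T/8=c_0r/16$. Some deterministic realization of the losses does at least as well as this average. ∎

## C Proof of Theorem 3

The environment penalizes arms that have been played often, an idea also used by Peng and Rubinstein (2023). It hides the best arm from lightly used sources by moment matching for Gaussian mixtures, as in Cai and Low (2011).

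**Parameters.** Set

$$k=\lceil\log_2N\rceil,\qquad\sigma=\big(2\ln(16NT)\big)^{-1/2},\qquad h=\frac{\sigma}{10}\min\Big\{\sqrt{N/T},\ T^{-1/3}\Big\},$$

$$\Delta=h/k^2,\qquad n=\lceil8T/N\rceil,\qquad q=\lceil\Delta T\rceil .$$

Then $n\le T/2$, and

$$y^2:=nh^2/\sigma^2\le0.09,\qquad qh^2/\sigma^2\le0.02. \tag{8}$$

**Two priors.** Let $Y+k$ be binomial with parameters $2k$ and $1/2$. Let $\nu_0$ and $\nu_1$ be the laws of $\Delta Y^2$ conditional on $Y$ being even and odd, respectively.

A finite difference of order $2k$ annihilates polynomials of lower degree, so $\mathbb E[(-1)^YY^{2r}]=0$ for $0\le r<k$. Hence $\nu_0$ and $\nu_1$ have the same first $k-1$ moments. Both are supported on $[0,h]$, and $\nu_1$ is supported on $[\Delta,h]$. Moreover,

$$\nu_0(\{0\})=2\binom{2k}{k}4^{-k}\ge k^{-1/2}.$$

**Environments.** Under $P_i$, arm $i$ is special. For $j\ne l$, draw independent numbers $b_{j,l}\ge0$, with $b_{j,l}\sim\nu_0$ if $l\ne i$ and $b_{j,i}+\Delta\sim\nu_1$. Use the fixed weights $s_{j,l}=e^{-b_{j,l}}$.

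An ordinary arm becomes *exhausted* after $n$ plays and has loss 1 from then on. The special arm is never exhausted. Each unexhausted arm has loss

$$\ell_{t,l}=\min\Big\{\tfrac12,\ \exp\big(-2+\sigma\zeta_{t,l}-\Delta\mathbb 1\{l=i\}\big)\Big\},$$

where the $\zeta_{t,l}$ are independent standard Gaussians. The truncation at $1/2$ is ever active with probability at most $NTe^{-1/(2\sigma^2)}=1/16$.

Let $P_i'$ be the same process without truncation. Let $P_0'$ be the untruncated process with no special arm. Extend the learner arbitrarily to observations outside its intended range.

**The graph.** Put $r_0=1+\lceil2\sqrt k\ln N\rceil$. The probability that some $r_0$ ordinary arms are independent in $G(1)$ is at most

$$N^{r_0}e^{-r_0(r_0-1)/\sqrt k}\le N^{-r_0}\le\tfrac1{16}.$$

So $\alpha(G(1))\le r_0=O(\log^{3/2}N)$ with probability at least $15/16$.

**The special arm is hard to find.** Let $E_i$ be the event that arm $i$ receives its $n$-th play before $q$ plays of exhausted arms have occurred. At most $T/n\le N/8$ arms can receive $n$ plays. Hence some arm $i$ has $P'_0(E_i)\le1/8$. Fix this arm.

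Until $E_i$ is decided, $P_0'$ and $P_i'$ differ only in the observations of arm $i$. Arrange these in a table with one row per source $j$, read from left to right as $j$ is played. After taking logarithms and adding 2, the entries of row $j$ are conditionally independent $\mathcal N(-\vartheta_j,\sigma^2)$ variables. For $j\ne i$, the $\vartheta_j$ are independent, with law $\nu_0$ under $P'_0$ and $\nu_1$ under $P'_i$. For row $i$, the parameter is $0$ or $\Delta$, respectively.

Reveal the first $n$ entries of every row, together with all other randomness that has the same law in both environments and is independent of the table. A later entry is needed only when an exhausted arm is played. Thus at most $q$ further, adaptively chosen entries decide $E_i$. We bound the relative entropy of these data in three parts.

*The first $n$ entries of a row $j\ne i$.* Their mean is a sufficient statistic. After a common centering and scaling, its two laws $Q_0,Q_1$ are those of $X_0+\zeta$ and $X_1+\zeta$. Here $\zeta$ is an independent standard Gaussian, and $X_0,X_1\in[-y,y]$ have mean zero and share their first $k-1$ moments.

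Let $\phi$ be the standard Gaussian density. Jensen's inequality shows that each of the two densities is at least $e^{-y^2/2}\phi$. Expanding the identity $\int\phi(z-x)\phi(z-x')/\phi(z)\,dz=e^{xx'}$ as a power series gives

$$\mathrm{KL}(Q_0\|Q_1)\le\chi^2(Q_0\|Q_1)\le e^{y^2/2}\sum_{r\ge k}\frac{(\mathbb EX_0^r-\mathbb EX_1^r)^2}{r!}\le4e^{3y^2/2}y^{2k}\le\frac6{N^2}.$$

*The first $n$ entries of row $i$.* These contribute $n\Delta^2/(2\sigma^2)\le y^2/2$.

*Each further entry.* Given the preceding data, its law in either environment is a mixture of Gaussians with variance $\sigma^2$ and means in $[-h,0]$. By joint convexity of relative entropy, it contributes at most $h^2/(2\sigma^2)$.

By the chain rule and (8), the total is at most $6/N+0.045+0.01<1/8$. Pinsker's inequality gives $P_i'(E_i)\le3/8$, and therefore $P_i(E_i)\le7/16$.

**The regret.** Under $P_i$, let

$$\Gamma=\sum_{t=1}^T\mathbb E\big[\ell_{t,I_t}-\ell_{t,i}\,\big|\,G,\ \text{the past},\ I_t\big].$$

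Every term is nonnegative. A play of an exhausted arm contributes at least $1/2$. A play of any ordinary arm contributes at least $c_1\Delta$ for a universal $c_1\in(0,1]$. To see this for an unexhausted arm, couple the two losses through the same Gaussian and restrict to $|\zeta|\le1$, where truncation is inactive.

If $E_i$ fails, then either exhausted arms are played at least $q$ times, or arm $i$ is played fewer than $n\le T/2$ times. In both cases $\Gamma\ge c_1\Delta T/2$.

With probability at least $1/2$, the event $E_i$ fails and $\alpha(G(1))\le r_0$. Since $\Gamma\ge0$, some fixed graph with $\alpha(G(1))\le r_0$ satisfies

$$R_T\ge\mathbb E[\Gamma\mid G]\ge\frac{c_1\Delta T}{4}\ge c\,\frac{\min\{\sqrt{NT},\,T^{2/3}\}}{\log^{5/2}T}.\qquad∎$$
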